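# Optimal One-Bit Quantization of Elliptical Sources by a Single Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnani, Ghosh and Gray showed that, for a decreasing source density with ellipsoidal level sets, the codewords of a one-bit quantizer minimizing squared error lie on the major axis. We prove this by completing a square and reflecting one codecell. The proof uses neither the shape of the cells nor a reduction to scalar quantization. It applies to every density $g(x^T\Sigma x)$ with $\Sigma$ positive definite and finite first moment, whether or not $g$ is monotone. The reflection preserves the cell probabilities, so for the same sources it also places on the major axis every codeword that an optimal variable-rate one-bit quantizer uses with positive probability.

## 1 Introduction

A one-bit quantizer $Q=(R,C_1,C_2)$ sends a Borel set $R\subseteq\mathbf R^n$ to the codeword $C_1$, and its complement to $C_2$. The main theorem of Magnani, Ghosh and Gray [MGG05, Theorem 2] locates the codewords that minimize mean squared error for a density $f(x)=g(x^T\Sigma x)$. It assumes that $g$ is strictly decreasing, that $\Sigma$ is diagonal with distinct non-negative entries, and that the first moment is finite. The codewords then lie on the major axis of the level ellipsoids. A proof cannot start from $C_2=-C_1$, since a symmetric source may have only asymmetric optima [AW82].

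The printed statement needs one correction. The abstract of [MGG05] names the major axis, which belongs to the *smallest* $\Sigma_{ii}$, but the theorem says "largest". The abstract is right. For example, take

$$f(x)\propto \exp\left(-(x_1^2+4x_2^2)/2\right).$$

Any codewords on the second axis give distortion at least $1$, while $(\pm\sqrt{2/\pi},\,0)$ give $5/4-2/\pi\approx0.61$. We prove the major-axis statement.

The proof in [MGG05] starts from the hyperplane between the cells. It builds a basis adapted to that hyperplane, uses monotonicity of $g$ to force the codewords onto some axis, and then compares the axes.

For elliptical sources with finite variance, the result goes back to Flury's work on principal points [Flu90, Theorem 2]; see also [BB09, Theorem 3.5]. His is the simplest earlier proof we know. It has four steps:

1. Move the codewords to a line through the mean.
2. Express the best distortion on each line through the optimal scalar quantizer of the projected source.
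3. Use the fact that all these projections are rescalings of one distribution.
4. Maximize the variance of the projection.

Bhadane and Wagner [BW22] develop the reduction to projections for general sources in Hilbert space. Tarpey, Li and Flury [TLF95] treat any number of codewords, using the linearity of conditional expectations for elliptical laws. That property is also used by Nistor and Popescu [NP26].

The proof below keeps only the elementary eigenvalue inequality behind step 4. It needs no nearest-neighbor rule, no marginal or conditional distributions, and no auxiliary scalar problem. A linear symmetry of the source preserves the probability of a cell and moves its centroid along a level ellipsoid. At fixed probability, a centroid farther from the origin gives lower distortion. An optimal centroid must therefore be at a farthest point of its ellipsoid.

The ingredients have precedents. Identity (2) below is the classical decomposition of variance within and between cells; compare [GG92] and [BW22, Lemma 6]. Comparing quantizers in whitened coordinates is also a known device. It is used in [MGG05, (4)–(5)] to compare coordinate axes, and in [LPI26, Theorem 1] for Gaussian product quantizers. The simplification here comes from applying a symmetry to an arbitrary cell, which makes all preliminary analysis of the optimal cells unnecessary.

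Section 2 proves the fixed-rate theorem and its log-concave corollary. Section 3 treats variable rate, where the same argument strengthens [MGG05, Theorem 3].

## 2 The fixed-rate optimal quantizer

We begin with a standard fact about symmetric sources, proved in full, and then specialize to elliptical ones.

Throughout, $f$ is a probability density on $\mathbf R^n$ with $\int\|x\|f(x)\,dx<\infty$. A quantizer is *optimal* if it minimizes

$$\Delta(Q)=\int\left(\|x-Q(x)\|^2-\|x\|^2\right)f(x)\,dx. \tag{1}$$

When the second moment is finite, this is the mean squared error minus a constant. Otherwise every quantizer has infinite mean squared error, but (1) is still finite. The subtraction thus lets us keep the first-moment hypothesis of [MGG05].

The *probability* and the *moment* of a Borel set $R$ are

$$p(R)=\int_R f(x)\,dx,\qquad m(R)=\int_R xf(x)\,dx .$$

For the first cell of a quantizer we write $p=p(R)$, $q=1-p$ and $m=m(R)$.

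**Theorem 1.** *Suppose $f(x)=f(-x)$, and let $(R,C_1,C_2)$ be optimal. Then $0<p<1$, $m\neq0$, and*

$$C_1=m/p,\qquad C_2=-m/q.$$

*Moreover, no set of probability $p$ has a moment longer than $m$.*

*Proof.* The source has mean zero, so the two cells of any quantizer have opposite moments. If $0<p<1$, expanding (1) and completing squares gives

$$
\begin{aligned}
\Delta(Q)&=p\|C_1\|^2-2C_1^Tm+q\|C_2\|^2+2C_2^Tm\\
&=p\left\|C_1-\frac mp\right\|^2+q\left\|C_2+\frac mq\right\|^2-\frac{\|m\|^2}{pq}.
\end{aligned}\tag{2}
$$

The half-space $x_1>0$ has probability $1/2$ and nonzero moment, so some quantizer has $\Delta<0$. A quantizer with $p\in\{0,1\}$ or $m=0$ has $\Delta=p\|C_1\|^2+q\|C_2\|^2\ge0$, and is not optimal. At an optimum, therefore, (2) applies. Its first two terms must vanish, and $\|m\|$ must be as large as the value of $p$ allows. ∎

The main theorem now takes one reflection.

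**Theorem 2.** *Let $f(x)=g(x^T\Sigma x)$ be a density with finite first moment, where $\Sigma$ is symmetric and positive definite. Let $V$ be the eigenspace of the smallest eigenvalue $\sigma$ of $\Sigma$. Then both codewords of every optimal one-bit quantizer lie in $V$.*

*Proof.* By Theorem 1, it suffices to show that $m\in V$. Suppose not, and choose $v\in V$ with $v^T\Sigma v=m^T\Sigma m$. Then

$$\sigma\|v\|^2=m^T\Sigma m>\sigma\|m\|^2,$$

so $v$ is longer than $m$.

In the inner product $x^T\Sigma y$, the vectors $m$ and $v$ have equal length, so a reflection $S$ for this inner product sends $m$ to $v$. Explicitly,

$$Sx=x-2\,\frac{w^T\Sigma x}{w^T\Sigma w}\,w,\qquad w=m-v .$$

It preserves $x^T\Sigma x$, hence $f$, and $|\det S|=1$. Changing variables gives

$$p(SR)=p(R),\qquad m(SR)=Sm=v .$$

Thus $SR$ has the same probability as $R$ and a longer moment, contradicting Theorem 1. ∎

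This covers every source allowed in [MGG05, Theorem 2]. A diagonal $\Sigma$ cannot have a zero diagonal entry, since $f$ would then be independent of one coordinate and could not integrate to $1$. When the entries are distinct, $V$ is the major axis.

For completeness we also recover [MGG05, Corollary 1]. That paper invokes Kieffer's scalar uniqueness theorem [Kie83]. For two codewords, the familiar monotonicity of the mean residual life of a log-concave law is enough.

**Corollary 1.** *In Theorem 2, suppose also that $f$ is log-concave and that $V$ is spanned by a unit vector $u$. Let $Z=u^TX$, where $X$ has density $f$. Up to labels and sets of probability zero, there is exactly one optimal quantizer. Its cells are separated by $u^Tx=0$, and its codewords are $\pm(\mathbf E|Z|)u$.*

*Proof.* Log-concave densities have finite second moment, and every source with finite second moment has an optimal quantizer [GL00, Theorem 4.12]. Take any one. By Theorems 1 and 2, after relabeling, its codewords are $c_1u$ and $c_2u$ with $c_1>c_2$. Almost surely the source is sent to the nearer codeword. Hence the cells are $Z>t$ and $Z\le t$, where $t=(c_1+c_2)/2$.

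Let $h$ be the density of $Z$, which is even, and put $F(s)=\mathbf P(Z>s)$. Integrating out variables preserves log-concavity [Pré73], so $h$ and $F$ are log-concave. Both cells have positive probability, so $\pm t$ lie in the interior of the support of $h$, where $h$ is positive and continuous.

By Theorem 1 and symmetry, $c_1=\mathbf E[Z\mid Z>t]$ and $-c_2=\mathbf E[Z\mid Z>-t]$. The equation $c_1-t=t-c_2$ therefore reads

$$\int_0^\infty\frac{F(t+s)}{F(t)}\,ds=\int_0^\infty\frac{F(-t+s)}{F(-t)}\,ds. \tag{3}$$

Suppose $t>0$. By log-concavity of $F$, the left integrand is at most the right one. Both are continuous, so (3) forces them to coincide. Differentiating at $s=0$ gives $h(t)/F(t)=h(-t)/F(-t)$, and so $F(t)=F(-t)$. This is impossible, since $h>0$ on $[-t,t]$. The case $t<0$ is symmetric. Thus $t=0$ and $c_1=-c_2=\mathbf E|Z|$. ∎

**Remarks.**

- Theorem 2 allows repeated eigenvalues, non-diagonal $\Sigma$ and non-monotone $g$. It therefore includes the extensions indicated in the remarks of [MGG05, Section 2].

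- A density is not essential. Theorems 1 and 2 hold for $X=\Sigma^{-1/2}Y$ whenever $Y$ has an orthogonally invariant law and $0<\mathbf E\|Y\|<\infty$. The reflection $S$ still preserves the law of $X$. The half-space $x_1>0$ has probability in $(0,1/2]$ and nonzero moment, and the proofs are otherwise unchanged.

- Theorem 2 describes global optima. It does not assert that one exists when the variance is infinite. It also does not classify the other fixed points of Lloyd's algorithm, for which see [TLF95].

## 3 The variable-rate optimal quantizer

For $\lambda\ge0$, the variable-rate objective is

$$\Delta_\lambda(Q)=\Delta(Q)+\lambda H(p),\qquad H(p)=-p\log_2p-q\log_2q ,$$

with $0\log_2 0=0$. Theorem 3 of [MGG05] places the optimal codewords on one of the coordinate axes, using the result of György and Linder [GL03] that the cells are separated by a hyperplane. The axis is left undetermined there because of the entropy term. Our comparison holds $p$ fixed, so this term cancels.

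**Theorem 3.** *Let $f$ and $V$ be as in Theorem 2, and let $Q$ minimize $\Delta_\lambda$ among one-bit quantizers. Then every codeword of $Q$ whose cell has positive probability lies in $V$.*

*Proof.* If $p\in\{0,1\}$, only one codeword $C$ is used and $\Delta_\lambda(Q)=\|C\|^2$. Hence $C=0\in V$.

If $0<p<1$, then $Q$ minimizes $\Delta$ among quantizers with the same $p$. By (2), $C_1=m/p$, $C_2=-m/q$, and no set of probability $p$ has a moment longer than $m$. If $m\notin V$, the reflection in the proof of Theorem 2 would produce such a set. Hence $m\in V$. ∎

**Remarks.**

- The restriction to cells of positive probability is necessary, since an unused codeword can be placed anywhere.

- No property of $H$ was used beyond its dependence on $p$ alone. The same proof applies to any penalty or constraint on $p$, such as $H(p)\le r$.
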